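# Free and Classical Averages as the Exact Limits of Volatility-Dependent Wealth Guarantees for Universal Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu and Barron showed that a mixture over subsets of $k$ out of $M$ stocks trails the best constant rebalanced portfolio, in log wealth, by at most $k\log M$ plus a volatility penalty. We find the smallest possible penalty among those that hold for all $M$ and $T$ and charge each period a continuous function of the distribution of returns within the target portfolio. For arbitrary strategies and $k\ge1$, the largest growth that can be promised per period is the expected logarithm of a *free* average of $k$ returns, and the Soft-Bayes update attains it. For mixtures of constant rebalanced portfolios, with any prior and integer $k$, it is the expected logarithm of an *independent* average of $k$ returns, and the subset mixture with equal weights attains it. The second is strictly smaller when $k\ge2$ and the returns are not all equal.

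When returns within a period differ by a factor of at most a fixed $v$, and $(\log M)/T\to\rho>0$, we determine the minimax drop in the wealth exponent for both classes. With $\sigma^2=(v-1)^2/4v$, as $\rho\to0$ it is $\sigma\sqrt{2\rho}-\sigma^2\rho/3+o(\rho)$ for arbitrary strategies and $\sigma\sqrt{2\rho}+\sigma^2\rho/6+o(\rho)$ for mixtures. Hence for small $\rho$ no mixture is asymptotically minimax.

# 1 INTRODUCTION

A market of $M$ stocks over $T$ periods is a sequence of vectors $\underline x_1,\ldots,\underline x_T$ of positive returns. Rebalancing each period to a portfolio $\underline b$ yields the wealth

$$S_T(\underline b)=\prod_{t=1}^T\underline b\cdot\underline x_t,$$

whose maximum $S_T^{max}$ is attained at some $\underline b^{max}$. A *strategy* chooses $\hat{\underline b}_t$ from the returns before period $t$ and earns $\hat S_T=\prod_t\hat{\underline b}_t\cdot\underline x_t$. Its *regret* is $\log(S_T^{max}/\hat S_T)$. A *mixture* is a strategy whose wealth is $S_T^{mix}=\int S_T(\underline b)\,\pi(d\underline b)$ for some prior $\pi$. Strategies and priors may depend on $M$ and $T$.

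Qiu and Barron [18] spread the prior over the $M^k$ ordered selections of $k$ stocks. Their inequality (41) reads

$$\log S_T^{mix}\ \ge\ \sum_{t=1}^T\left[\log \underline b^{max}\cdot\underline x_t-\frac{4\log(2v\sqrt e)}{k+3}\,I_t\right]-k\log M. \tag{1}$$

Here $v$ bounds the ratios $x_{t,i}/x_{t,j}$, and $I_t=\sum_i b_i^{max}(x_{t,i}/\underline b^{max}\cdot\underline x_t)^2$. Tuning $k$ gives regret of order $\sqrt{T\log M}$.

Inequality (1) has a distinctive form. The investor pays a single price $k\log M$. For a given $v$, the growth promised in each period then depends only on how returns are distributed within the target portfolio. In this paper we ask how much can be promised at that price, allowing any continuous function of this distribution in place of the bracket in (1).

One might expect many incomparable answers, some better for calm periods and some for volatile ones. We show that one answer dominates all the others, and that it is given by free convolution. Among mixtures there is also a single best answer, given by ordinary convolution. Thus the subset mixture, with its weights made equal, has the best guarantee of any prior, while a strategy outside the class of mixtures has a strictly better one. These statements concern bounds that hold uniformly in $M$ and $T$. The markets that prove them have $M$ exponential in $T$.

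For fixed $M$ the situation is different. The mixtures of Cover [5] and Cover and Ordentlich [6], as refined by Xie and Barron [22], are asymptotically minimax over all markets, with regret about $\frac{M-1}{2}\log T$. Efficient strategies with logarithmic regret, such as that of Jézéquel, Ostrovskii and Gaillard [14], also pay at least linearly in $M$.

For large $M$, Helmbold et al. [12] obtain regret $v\sqrt{(T\log M)/2}$. The work closest to ours is that of Orseau, Lattimore and Legg [16], who obtain order $\sqrt{vT\log M}$ and several data-dependent bounds for their Soft-Bayes update. That update is a form of Prod [4], and appears for mixture estimation in [11]. We use it unchanged, together with their telescoping argument. Our contribution is to identify its exact guarantee and prove that no strategy has a better one.

The form of our question follows Vovk [21], who characterized the achievable bounds $cL+a\log M$ against the best single expert using exponentially many random experts. Against a rebalanced portfolio we also need the convex hull of the random stocks to contain a prescribed point. For this we adapt the half-space method of Dyer, Füredi and McDiarmid [8]. Limitations of Bayes mixtures are known in other settings. Ryabko [19] constructs a class of predictors for which every mixture has linear regret, and Takeuchi and Barron [20] enlarge non-exponential families in order to reach the minimax constant.

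# 2 SUMMARY OF METHODS AND RESULTS

Fix $v\in(1,\infty]$ and consider markets with $x_{t,i}/x_{t,j}\le v$ for all $t,i,j$. A *profile* is a finitely supported probability distribution $\beta$ on $(0,\infty)$ whose largest and smallest points have ratio at most $v$. We write $X$ for a draw from $\beta$ and $m(\beta)=EX$. The profile of a portfolio $\underline b$ in period $t$ is

$$\beta_t=\sum_{i=1}^M b_i\,\delta_{x_{t,i}},$$

so that $m(\beta_t)=\underline b\cdot\underline x_t$.

A *guarantee* is a real function $g$ of profiles that is continuous in the probabilities when the support is held fixed. It is *achievable at price $k$* if for every $M$ and $T$ there is a strategy with

$$\log\hat S_T\ \ge\ \sum_{t=1}^Tg(\beta_t)-k\log M-o(T+\log M) \tag{2}$$

for every market and every maximizing portfolio $\underline b^{max}$. The remainder depends only on $M$ and $T$. Allowing a remainder, and asking for (2) only at maximizers, strengthens the converses below. The strategies we use need neither concession.

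## 2.1 ARBITRARY STRATEGIES

For real $k\ge1$ define

$$h_k(\beta)=\min_{y>0}\left\{\log y+k\,E\log\Big(1-\frac1k+\frac{X}{ky}\Big)\right\}. \tag{3}$$

The number $e^{h_k(\beta)}$ is the Halász–Székely mean of $\beta$ with parameter $1/k$ [10], [3]. It runs from the geometric mean at $k=1$ to the arithmetic mean as $k\to\infty$. The Soft-Bayes update starts from equal weights and sets

$$\hat b_{t+1,i}=\hat b_{t,i}\Big(1-\frac1k+\frac{x_{t,i}}{k\,\hat{\underline b}_t\cdot\underline x_t}\Big). \tag{4}$$

**Theorem 1** *Let $k\ge1$ be real. A guarantee $g$ is achievable at price $k$ if and only if $g(\beta)\le h_k(\beta)$ for every profile $\beta$. The update (4) achieves $h_k$ with no remainder, against every portfolio.*

Two facts, proved in Section 3.1, help to interpret $h_k$. First,

$$h_k(\beta)=\int\log(x/k)\;\beta^{\boxplus k}(dx), \tag{5}$$

where $\beta^{\boxplus k}$ is the free convolution power [15]. For integer $k$ this is the limiting eigenvalue distribution of a sum of $k$ independently rotated large matrices, each with eigenvalue distribution $\beta$. Second, with $I=EX^2/(EX)^2$,

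$$h_k(\beta)\ \ge\ \log m(\beta)-\frac{I-1}{2(k-I)}\qquad\text{when }k>I. \tag{6}$$

Unlike the bracket in (1), this bound does not involve $v$.

## 2.2 MIXTURE PORTFOLIOS

For integer $k\ge1$, and independent draws $X_1,\ldots,X_k$ from $\beta$, define

$$\ell_k(\beta)=E\log\frac{X_1+\cdots+X_k}{k}. \tag{7}$$

This is (5) with ordinary convolution in place of free convolution. The *equal-weight subset mixture* gives prior mass $M^{-k}$ to each ordered selection of $k$ stocks, repeats allowed, and rebalances to weight $1/k$ on each selected position.

**Theorem 2** *Let $k\ge1$ be an integer. A guarantee $g$ is achievable at price $k$ by mixtures if and only if $g(\beta)\le\ell_k(\beta)$ for every profile $\beta$. The equal-weight subset mixture achieves $\ell_k$ with no remainder, against every portfolio. If $k\ge2$ and $\beta$ is not a point mass, then $\ell_k(\beta)<h_k(\beta)$.*

For example, let $\beta$ be uniform on $\{1,v\}$, so that $I\le2$. When $v=9$ the target earns 5 per period. At price $k=2$ a strategy can promise $e^{h_2}=4$, and a mixture can promise only $e^{\ell_2}=\sqrt{15}$. As $v\to\infty$ with $k\ge3$ fixed, $\log m-h_k$ stays bounded by (6), whereas $\log m-\ell_k\ge2^{-k}\log v-\log2$. On these profiles, a penalty that grows with $\log v$ is forced on every mixture and is avoided by (4).

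## 2.3 THE MINIMAX DROP IN THE WEALTH EXPONENT

Now let $v$ be finite. Let $R(M,T)$ be the minimax regret, and let $R^{mix}(M,T)$ be the minimax regret when only mixtures are allowed. Put

$$\sigma^2=\frac{(v-1)^2}{4v},$$

which is the largest possible value of $I-1$.

Let $\nu_q$ be the profile with mass $q$ at $v$ and mass $1-q$ at 1. Write $m_q=1+q(v-1)$ for its mean, and $D(q\|p)$ for the relative entropy $D(\nu_q\|\nu_p)$. Extend $\ell_k(\nu_q)$ to real $k\ge0$ by setting $\ell_0=0$ and interpolating linearly. Define

$$G(k)=\sup_{0<p,q<1}\Big\{\log\frac{m_q}{m_p}-kD(q\|p)\Big\},\qquad G^{mix}(k)=\max_{0\le q\le1}\{\log m_q-\ell_k(\nu_q)\},$$

$$\Delta(\rho)=\inf_{k\ge0}\{k\rho+G(k)\},\qquad \Delta^{mix}(\rho)=\inf_{k\ge0}\{k\rho+G^{mix}(k)\}.$$

**Theorem 3** *Fix $1<v<\infty$.*

*(a) For all $M\ge2$ and $T\ge1$,*

$$R(M,T)\le T\Delta\Big(\frac{\log M}{T}\Big)\le\sigma\sqrt{2T\log M}. \tag{8}$$

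*Moreover $R(M,T)\sim\sigma\sqrt{2T\log M}$ if $T\to\infty$ with $\log T=o(\log M)$ and $\log M=o(T)$.*

*(b) If $T\to\infty$ and $(\log M)/T\to\rho\in(0,\infty)$, then $R/T\to\Delta(\rho)$ and $R^{mix}/T\to\Delta^{mix}(\rho)$.*

*(c) As $\rho\to0$,*

$$\Delta(\rho)=\sigma\sqrt{2\rho}-\frac{\sigma^2}{3}\rho+o(\rho),\qquad\Delta^{mix}(\rho)=\sigma\sqrt{2\rho}+\frac{\sigma^2}{6}\rho+o(\rho). \tag{9}$$

So mixtures reach the optimal leading constant as $\rho\to0$, but no family of mixtures has regret at most $\sigma\sqrt{2T\log M}$ for all $M$ and $T$. Their worst-case wealth ratio is worse than the minimax ratio by a factor $M^{\sigma^2/2+o(1)}$, where first $T\to\infty$ and then $\rho\to0$. Section 6 gives a family of markets, with growing $v$, on which the regrets themselves differ by an unbounded factor.

The converses use two constructions. Against arbitrary strategies, all stocks are drawn at random from a distribution dual to $\beta$. Against mixtures, a small group of good stocks is hidden among bad ones.

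# 3 ANALYSIS OF ARBITRARY STRATEGIES

## 3.1 PROPERTIES OF THE GUARANTEE

Write $\eta=1/k$ and $f_y(x)=1-\eta+\eta x/y$.

**Lemma 1** *For $k\ge1$,*

$$h_k(\beta)=\min_\omega\{\log m(\omega)+kD(\beta\|\omega)\}, \tag{10}$$

*where $\omega$ ranges over profiles. There is a minimizer $y$ in (3) with*

$$E[1/f_y(X)]=1,\qquad E[X/f_y(X)]=y, \tag{11}$$

*and $\omega=\beta/f_y$ attains the minimum in (10). It has mean $y$ and the same support as $\beta$.*

**Proof**: For $k>1$ the expression in (3) tends to $+\infty$ as $y\to0$ and as $y\to\infty$. At a minimizer its derivative vanishes, which is the second equation in (11). The first then follows from the identity $(1-\eta)E[1/f_y]+(\eta/y)E[X/f_y]=1$. For $k=1$ the expression is constant in $y$, and $y=1/E[1/X]$ satisfies (11).

By (11), $\omega=\beta/f_y$ is a profile with mean $y$, and $D(\beta\|\omega)=E\log f_y(X)$. Thus this $\omega$ gives the value $h_k(\beta)$ in (10).

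If $\omega$ is any profile and $y$ is its mean, then $f_y\omega$ is a probability distribution. From $D(\beta\|f_y\omega)\ge0$ we get $D(\beta\|\omega)\ge E\log f_y(X)$. So no $\omega$ gives a smaller value. ∎

**Remark** Lemma 1 is a variant of the dual formula of Honda and Takemura [13] for relative entropy under a mean constraint. The equation for $y$ appears in [3, Proposition 2.7].

For $0<\eta<1$, the second equation in (11) reads

$$E\,\frac{X}{(1-\eta)y+\eta X}=1. \tag{12}$$

The left side has a strictly negative derivative in $y$, so the solution $y(\eta)$ is unique and smooth. Being the mean of $\omega$, it lies between the extreme points of the support of $\beta$.

**Lemma 2** *For $k>1$,*

$$h_k(\beta)=k\int_0^{1/k}\log y(\eta)\,d\eta. \tag{13}$$

*Consequently (5) and (6) hold.*

**Proof**: We have $\eta h_{1/\eta}=\eta\log y+E\log f_y(X)$ at $y=y(\eta)$. The partial derivative in $y$ vanishes there, so by (11)

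$$\frac{d}{d\eta}\big(\eta h_{1/\eta}\big)=\log y+E\,\frac{X/y-1}{f_y(X)}=\log y(\eta).$$

By Lemma 1, $\log y(\eta)\le h_{1/\eta}\le\log m(\beta)$. Hence $\eta h_{1/\eta}\to0$ as $\eta\to0$, and (13) follows.

For (6), scale so that $EX=1$. Apply Jensen's inequality in (12) under the distribution $x\,\beta(dx)$, whose mean is $I$. This gives $(1-\eta)y+\eta I\ge1$. For $\eta\le1/k<1/I$ we obtain

$$-\log y(\eta)\le\log\frac{1-\eta}{1-\eta I}\le\frac{\eta(I-1)}{1-I/k}.$$

Substituting in (13) gives (6).

Identity (5) is trivial for $k=1$. For $k>1$ we use the $S$-transform, defined by $\mathcal S_\beta(\Psi(z))=z(1+\Psi(z))/\Psi(z)$, where $\Psi(z)=E[zX/(1-zX)]$ and $z<0$. Taking $z=-\eta/((1-\eta)y(\eta))$ and using (12) gives $\Psi(z)=-\eta$ and $\mathcal S_\beta(-\eta)=1/y(\eta)$.

Let $\mu$ be $\beta^{\boxplus k}$ scaled by $1/k$. It is compactly supported in $(0,\infty)$. We use two known identities:

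$$\mathcal S_\mu(-u)=\mathcal S_\beta(-u/k)\quad(0<u<1),\qquad\int\log x\,d\mu=-\int_0^1\log\mathcal S_\mu(-u)\,du.$$

The first is from [2] (see [1, Lemma 2.9]), and the second is [9, Proposition 1]. Together with (13) they give (5). ∎

Identity (5) is not used in the remaining proofs.

## 3.2 A RANDOM MARKET

We divide time into $J$ consecutive blocks and from here on write $\beta^j$ for a profile used throughout block $j$. Theorem 1 needs only one block.

**Lemma 3** *Let the blocks have lengths $T_1,\ldots,T_J$ with sum $T$. Let $\beta^j,\omega^j$ be profiles supported in a set $\mathcal X$ of $d$ points, with every $T_j\beta^j(x)$ an integer. Suppose that*

$$K:=\sum_jT_jD(\beta^j\|\omega^j)\le\log M-\log(2+\log M)-(J+1)(d+1)\log(T+1). \tag{14}$$

*Then for every strategy there is a market with returns in $\mathcal X$ such that a maximizing portfolio has profile $\beta^j$ in every period of block $j$, and*

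$$\hat S_T\le2\prod_jm(\omega^j)^{T_j}. \tag{15}$$

**Proof**: Draw $\xi_{t,i}$ independently, from $\omega^j$ when $t$ is in block $j$. Within that block, give each stock a quota of $T_j\beta^j(x)$ occurrences of each value $x$. Stock $i$ returns $x_{t,i}=\xi_{t,i}$ until a draw would exceed a quota. From that period to the end of the block it returns $\min\mathcal X$.

*The strategy.* The vector $\underline x_t$ depends only on draws up to time $t$, and $x_{t,i}\le\xi_{t,i}$. Given the earlier draws, the expectation of $\hat{\underline b}_t\cdot\underline x_t$ is therefore at most $m(\omega^j)$. By Markov's inequality, (15) holds with probability at least $1/2$.

*The maximum wealth.* Because of the quotas, each stock's returns in block $j$ sum to at most $T_jm(\beta^j)$. The same is then true of every portfolio. By the inequality of arithmetic and geometric means,

$$S_T^{max}\le\prod_jm(\beta^j)^{T_j}. \tag{16}$$

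A portfolio with the required profiles attains this bound, so it is a maximizer. It remains to show that such a portfolio exists with probability greater than $1/2$.

*The portfolio.* Associate with stock $i$ the vector $Z_i\in\mathbb R^{dT}$ with coordinates

$$Z_i(t,x)=1_{\{x_{t,i}=x\}}-\beta^j(x),\qquad t\text{ in block }j,\ x\in\mathcal X.$$

These vectors are independent and identically distributed. The required portfolio exists exactly when their convex hull contains 0.

Call a stock's sequence of draws *balanced* if it meets every quota exactly. The returns then equal the draws. By the standard bound on the probability of a type class [7, Theorem 11.1.4], a sequence is balanced with probability at least $(T+1)^{-Jd}e^{-K}$.

Cyclic shifts within the blocks form a group of order at most $(T+1)^J$, which preserves balance and probability. The average of $Z$ over all shifts of a balanced sequence is 0. So for any fixed vector $u$, at least one shift has $u\cdot Z\le0$. A union bound over the shifts gives

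$$P(u\cdot Z_i\le0)\ \ge\ \gamma:=(T+1)^{-J(d+1)}e^{-K}\qquad\text{for every }u. \tag{17}$$

Put $N=dT+1$. By (14), $\gamma M\ge N(2+\log M)$, and in particular $M>N$.

For a set $F$ of $N$ stocks, let $z_F$ be the point nearest to 0 in the convex hull of $\{Z_i:i\in F\}$. Suppose the hull of all $M$ vectors misses 0. By Carathéodory's theorem its nearest point equals $z_F$ for some $F$, and then $z_F\cdot Z_i>0$ for every $i$. For fixed $F$, the vectors outside $F$ are independent of $z_F$. By (17), the hull misses 0 with probability at most

$$\binom MN(1-\gamma)^{M-N}\le\exp(N\log M-\gamma M+N)\le e^{-N}<\tfrac12.\qquad∎$$

## 3.3 PROOF OF THE CHARACTERIZATION

**Proof of Theorem** 1: Use the update (4), and let $\underline b$ be any portfolio. Taking $y=\hat{\underline b}_t\cdot\underline x_t$ in (3) gives

$$h_k(\beta_t)\le\log\hat{\underline b}_t\cdot\underline x_t+k\sum_ib_i\log\frac{\hat b_{t+1,i}}{\hat b_{t,i}}.$$

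Sum over $t$. Since $\hat b_{1,i}=1/M$ and $\hat b_{T+1,i}\le1$, we get $\sum_th_k(\beta_t)\le\log\hat S_T+k\log M$. So every $g\le h_k$ is achievable.

Conversely, let $g$ be achievable at price $k$, and let $\beta$ have rational probabilities. Take $\omega$ from Lemma 1, any $\rho>D(\beta\|\omega)$, and $M=\lceil e^{\rho T}\rceil$. Let $T\to\infty$ through multiples of the denominators of $\beta$.

For large $T$, Lemma 3 applies with one block and with $\mathcal X$ the support of $\beta$, so its market respects the bound $v$. Comparing (2) with (15) gives

$$g(\beta)\le\log m(\omega)+k\rho.$$

Letting $\rho$ decrease to $D(\beta\|\omega)$ gives $g(\beta)\le h_k(\beta)$.

On a fixed support, $h_k$ is a minimum of affine functions of the probabilities, so it is upper semicontinuous. Since $g$ is continuous, the inequality extends to all profiles. ∎

# 4 MIXTURE PORTFOLIO ANALYSIS

In this section all profiles are supported in a finite set $\mathcal X$ with smallest point $a$, and we put $\ell_0(\beta)=\log a$.

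## 4.1 CONCAVITY IN THE SUBSET SIZE

**Lemma 4** *The sequence $\ell_0(\beta),\ell_1(\beta),\ell_2(\beta),\ldots$ is concave and nondecreasing.*

**Proof**: Let $\psi(s)=-\log Ee^{-sX}$. Apply Frullani's formula $\log z=\int_0^\infty(e^{-rs}-e^{-rsz})\,ds/s$ to the average of $r$ draws. For integer $r\ge1$ this gives

$$\ell_r=\int_0^\infty\big(e^{-rs}-e^{-r\psi(s)}\big)\frac{ds}{s}.$$

The right side is defined for all real $r>0$, and its second derivative in $r$ is

$$\frac1{r^2}-\int_0^\infty\frac{\psi(s)}{s}\,\psi(s)e^{-r\psi(s)}\,ds.$$

The function $\psi$ is concave and increases from 0 to $\infty$, so $\psi(s)/s\ge\psi'(s)$. The last integral is therefore at least $\int_0^\infty ue^{-ru}du=1/r^2$. This proves concavity for $r\ge1$.

The remaining inequality, $\ell_0+\ell_2\le2\ell_1$, follows from $a(X_1+X_2)/2\le X_1X_2$. Finally, a concave sequence that is bounded below is nondecreasing. ∎

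## 4.2 A MARKET WITH HIDDEN STOCKS

**Lemma 5** *Let $\beta^1,\ldots,\beta^J$ have rational probabilities, let $\lambda_1,\ldots,\lambda_J$ be positive rationals with sum 1, and let $\rho,\varepsilon>0$. Put*

$$\Lambda=\max_{r=0,1,2,\ldots}\Big\{\sum_j\lambda_j\ell_r(\beta^j)-r\rho\Big\}.$$

*There is an integer $T_0$ with the following property. Let $T\to\infty$ through multiples of $T_0$, with $(\log M)/T\to\rho$. For large $T$ and every prior, there is a market with returns in $\mathcal X$ such that a maximizing portfolio has profile $\beta^j$ in $\lambda_jT$ periods for each $j$, and $\log S_T^{mix}\le T(\Lambda+\varepsilon)$.*

**Proof**: Choose $n$ so that each $\beta^j$ is the empirical distribution of a list of $n$ numbers. Choose $T_0$ so that each $\lambda_jT_0$ is a multiple of $n!$.

Pick an ordered set of $n$ distinct *hidden* stocks uniformly at random. In block $j$, of length $\lambda_jT$, their returns run equally often through the $n!$ permutations of the $j$th list. Every other stock always returns $a$. Equal weights on the hidden stocks give the required profiles. That portfolio is a maximizer, by the argument for (16).

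For $1\le r\le n$, define $\ell_r^{(n)}(\beta^j)$ as in (7), but with the $r$ draws taken from the list without replacement. Put $L_r=\sum_j\lambda_j\ell_r^{(n)}(\beta^j)$ and $L_0=\log a$. On portfolios $\underline w$ supported on $r$ given hidden stocks, $\log S_T(\underline w)$ is concave and symmetric. It is therefore largest at equal weights, where it equals $TL_r$.

Fix any portfolio $\underline b$, and call stock $i$ *heavy* if $b_i\ge1/T$. Suppose exactly $r\ge1$ hidden stocks are heavy. Form $\underline w$ by moving all weight outside these $r$ stocks onto one of them. Moving weight away from a stock that is not hidden cannot lower any return. The hidden stocks that are not heavy carry total weight at most $n/T$. With $v_0=(\max\mathcal X)/a$, it follows that $\underline b\cdot\underline x_t\le(1+nv_0/T)\,\underline w\cdot\underline x_t$, and so

$$S_T(\underline b)\le e^{nv_0}e^{TL_r}.$$

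The same bound holds for $r=0$, by comparison with the constant return $a$.

There are at most $T$ heavy stocks, and any $r$ given stocks are all hidden with probability at most $(n/M)^r$. Averaging over the hidden set gives

$$E\,S_T(\underline b)\le e^{nv_0}\sum_{r=0}^n\Big(\frac{nT}{M}\Big)^re^{TL_r}. \tag{18}$$

This holds for every $\underline b$, so it also bounds $E\,S_T^{mix}$. Some choice of the hidden set therefore has

$$\frac1T\log S_T^{mix}\le\max_{r\le n}(L_r-r\rho)+o(1),$$

with $o(1)$ independent of the prior.

Since $L_r\le L_0+\log v_0$, only $r\le(\log v_0)/\rho$ can attain the maximum. For these finitely many $r$, we have $\ell_r^{(n)}\to\ell_r$ as $n\to\infty$. Choosing $n$ large at the outset completes the proof. ∎

## 4.3 PROOF OF THE CHARACTERIZATION

**Proof of Theorem** 2: For achievability we use Maurey's sampling argument [17]. Given $\underline b$, draw $k$ stocks independently from $\underline b$ and weight them equally. The expected log wealth of this selection is $\sum_t\ell_k(\beta_t)$. Some selection does at least as well, and it has prior mass $M^{-k}$. Hence

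$$\log S_T^{mix}\ge\sum_t\ell_k(\beta_t)-k\log M. \tag{19}$$

Conversely, let $g$ be achievable by mixtures at price $k$. Let $\beta$ have rational probabilities, and take $\mathcal X$ to be its support. Put $\rho_0=\ell_k(\beta)-\ell_{k-1}(\beta)$. By Lemma 4, $\rho_0\ge0$, and $\ell_r-r\rho_0$ is largest at $r=k$.

Apply Lemma 5 with one block and any $\rho>\rho_0$. Then $\Lambda\le\ell_k-k\rho_0$, and comparison with (2) gives

$$g(\beta)\le\ell_k(\beta)+k(\rho-\rho_0)+\varepsilon.$$

Let $\rho$ decrease to $\rho_0$ and $\varepsilon$ to 0. Continuity extends the inequality $g\le\ell_k$ to all profiles.

For the strict inequality, take $y$ and $\omega=\beta/f_y$ from Lemma 1. Let $Q$ be the probability distribution on $k$-tuples with density $(x_1+\cdots+x_k)/(ky)$ relative to $\omega^{\otimes k}$. Then

$$D(\beta^{\otimes k}\|Q)=kD(\beta\|\omega)+\log y-\ell_k(\beta)=h_k(\beta)-\ell_k(\beta).$$

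If this is zero, then $\prod_jf_y(x_j)=(x_1+\cdots+x_k)/(ky)$ throughout the support. If $\beta$ is not a point mass, we may set every $x_j$ equal to a support point $x\ne y$. This gives $\big(1+(x/y-1)/k\big)^k=x/y$, which contradicts the strict Bernoulli inequality for $k\ge2$. ∎

# 5 MINIMAX ANALYSIS

This section proves Theorem 3. Dividing $\underline x_t$ by its smallest coordinate does not change regret, so we take all returns in $[1,v]$.

## 5.1 UPPER BOUNDS

We first show that for every $k\ge0$,

$$R(M,T)\le k\log M+TG(k). \tag{20}$$

For $k=0$ this is trivial, since $G(0)=\log v$. For $k>0$ we use a variant of (4) that also covers $k<1$.

Start from equal weights. After period $t$, write $x_{t,i}=m_{\theta_i}$ and $\hat{\underline b}_t\cdot\underline x_t=m_p$. If all returns are equal, leave the weights unchanged. No regret is incurred in that period, and $G(k)\ge0$.

Otherwise $0<p<1$, because all weights are positive. Let $u$ maximize $\log m_u-kD(u\|p)$. Then $0<u<1$, since the derivative is $+\infty$ at 0 and $-\infty$ at 1. Set

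$$\hat b_{t+1,i}=\hat b_{t,i}\Big[\theta_i\frac up+(1-\theta_i)\frac{1-u}{1-p}\Big].$$

These weights are positive and sum to 1. If $\underline b\cdot\underline x_t=m_q$, concavity of the logarithm gives

$$\sum_ib_i\log\frac{\hat b_{t+1,i}}{\hat b_{t,i}}\ \ge\ \tau(q):=q\log\frac up+(1-q)\log\frac{1-u}{1-p}.$$

The line $\tau$ is tangent to $D(\cdot\|p)$ at $u$. So the concave function $\log m_q-k\tau(q)$ is stationary at $q=u$, and

$$\log\frac{m_q}{m_p}-k\tau(q)\le\log\frac{m_u}{m_p}-kD(u\|p)\le G(k).$$

Summing over $t$ proves (20), and with it the first inequality in (8).

For the second inequality in (8), note that $m_s^2\ge4vs(1-s)$. For $q>p$ and $\delta=\log(m_q/m_p)$,

$$D(q\|p)=\int_p^q\frac{q-s}{s(1-s)}\,ds\ge\frac1{\sigma^2}\int_{m_p}^{m_q}\frac{m_q-z}{z^2}\,dz=\frac{e^\delta-1-\delta}{\sigma^2}\ge\frac{\delta^2}{2\sigma^2}.$$

Pairs with $q\le p$ contribute at most 0 to the supremum defining $G$. Thus $G(k)\le\sigma^2/2k$, and $\Delta(\rho)\le\sigma\sqrt{2\rho}$.

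For mixtures, replace each draw $X$ by a variable in $\{1,v\}$ with conditional mean $X$. By Jensen's inequality, $\ell_r(\beta)\ge\ell_r(\nu_q)$ whenever $m(\beta)=m_q$.

Given real $k\ge0$, split the initial wealth evenly between the equal-weight subset mixtures of sizes $\lfloor k\rfloor$ and $\lfloor k\rfloor+1$. Size 0 means any single portfolio, for which (19) holds trivially. The larger of the two bounds (19) is at least any convex combination of them. Hence

$$R^{mix}(M,T)\le k\log M+TG^{mix}(k)+\log2. \tag{21}$$

## 5.2 LOWER BOUNDS

To complete part (a), let $q^*=1/(v+1)$, for which $q^*(1-q^*)(v-1)^2/m_{q^*}^2=\sigma^2$. For $0<\varepsilon<1$ take

$$q=\frac{\lfloor Tq^*\rfloor}{T},\qquad p=q-(1-\varepsilon)\sqrt{\frac{2q(1-q)\log M}{T}}.$$

Then $TD(q\|p)\sim(1-\varepsilon)^2\log M$. Since $\log T=o(\log M)$, condition (14) holds for large $T$. Lemma 3 gives

$$R\ge T\log\frac{m_q}{m_p}-\log2\sim(1-\varepsilon)\,\sigma\sqrt{2T\log M}.$$

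Letting $\varepsilon\to0$ finishes (a).

For part (b), the upper limits follow from (20) and (21). For the lower limits we may restrict $T$ to multiples of a fixed integer, filling any remaining periods with returns equal to 1.

*Arbitrary strategies.* For $z>0$, let $\Gamma(z)$ be the supremum of $\sum_j\lambda_j\log(m_{q_j}/m_{p_j})$ over finite convex combinations with $0<p_j,q_j<1$ and $\sum_j\lambda_jD(q_j\|p_j)<z$. This function is finite, concave and nondecreasing. Let $k\ge0$ be a supergradient at $\rho$. For every $p,q$ and every $z>D(q\|p)$,

$$\log(m_q/m_p)\le\Gamma(z)\le\Gamma(\rho)+k(z-\rho).$$

It follows that $\Gamma(\rho)\ge k\rho+G(k)\ge\Delta(\rho)$.

Choose a combination that nearly attains $\Gamma(\rho)$. Its constraint is strict, so we can perturb it to make the $\lambda_j$ and $q_j$ rational. For large $T$, Lemma 3 applies with $T_j=\lambda_jT$, $\beta^j=\nu_{q_j}$ and $\omega^j=\nu_{p_j}$. This gives $\liminf R/T\ge\Delta(\rho)$.

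*Mixtures.* Put $A(r,q)=r\rho+\log m_q-\ell_r(\nu_q)$. By Lemma 5 with $\mathcal X=\{1,v\}$, every rational convex combination satisfies

$$\liminf R^{mix}/T\ \ge\ \min_{r=0,1,\ldots}\ \sum_j\lambda_jA(r,q_j). \tag{22}$$

If $r\rho>\log v$ then $A(r,q)\ge A(0,q)$, so only finitely many $r$ matter. Each $A(r,\cdot)$ is continuous. Apply the minimax theorem on finer and finer rational grids of $q$. It shows that the supremum of the right side of (22) is $\min_\mu\max_qE_\mu A(r,q)$, where $\mu$ ranges over distributions of $r$.

If $\mu$ has mean $k$, Lemma 4 gives $E_\mu\ell_r\le\ell_k$. Therefore

$$\max_qE_\mu A(r,q)\ge k\rho+G^{mix}(k)\ge\Delta^{mix}(\rho),$$

which completes (b).

## 5.3 THE SECOND-ORDER TERM

**Lemma 6** *Let $U=X/m(\beta)-1$ and $\mu_j=EU^j$. Uniformly over profiles on $[1,v]$, as $k\to\infty$,*

$$\log m(\beta)-h_k(\beta)=\frac{\mu_2}{2k}+\frac1{k^2}\Big(\frac{\mu_2^2}{2}-\frac{\mu_3}{3}\Big)+O(k^{-3}), \tag{23}$$

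$$\log m(\beta)-\ell_k(\beta)=\frac{\mu_2}{2k}+\frac1{k^2}\Big(\frac{3\mu_2^2}{4}-\frac{\mu_3}{3}\Big)+O(k^{-3}). \tag{24}$$

**Proof**: Scale so that $m(\beta)=1$. Write $1/y(\eta)=1+\zeta$ and $W=X/y(\eta)-1=\zeta+(1+\zeta)U$, which is uniformly bounded. By (11), $E[W/(1+\eta W)]=0$, so

$$\zeta=\eta EW^2-\eta^2EW^3+O(\eta^3).$$

This first gives $\zeta=O(\eta)$. Substituting back twice gives $\zeta=\eta\mu_2+\eta^2(2\mu_2^2-\mu_3)+O(\eta^3)$. Thus

$$-\log y(\eta)=\eta\mu_2+\eta^2\big(\tfrac32\mu_2^2-\mu_3\big)+O(\eta^3),$$

and (13) yields (23).

For integer $k$, let $\bar U$ be the average of $k$ independent copies of $U$. It lies in $[1/v-1,\,v-1]$. Its moments of orders 2, 3 and 4 are $\mu_2/k$, $\mu_3/k^2$ and $3\mu_2^2/k^2+O(k^{-3})$. Those of orders 5 and 6 are $O(k^{-3})$. Expanding $-\log(1+\bar U)$ to fifth order, with remainder $O(\bar U^6)$, gives (24). Linear interpolation in $k$ adds only $O(k^{-3})$. ∎

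By Lemma 1, $G(k)=\sup_q\{\log m_q-h_k(\nu_q)\}$ for $k\ge1$. For the profile $\nu_q$ we have $\mu_2=q(1-q)(v-1)^2/m_q^2$, which has its unique maximum $\sigma^2$ at $q^*$. There $U$ takes the values $(v-1)/2$ and $-(v-1)/2v$, whose sum is $2\sigma^2$. For a centered two-point variable, $\mu_3$ is $\mu_2$ times the sum of the two values. Hence $\mu_3=2\sigma^4$ at $q^*$.

As $k\to\infty$, the maximizing $q$ in (23) and (24) tends to $q^*$. Therefore

$$G(k)=\frac{\sigma^2}{2k}-\frac{\sigma^4}{6k^2}+o(k^{-2}),\qquad G^{mix}(k)=\frac{\sigma^2}{2k}+\frac{\sigma^4}{12k^2}+o(k^{-2}). \tag{25}$$

Both functions are nonincreasing, and so by (25) they are positive. As $\rho\to0$, the minimizing $k$ in $\Delta$ and $\Delta^{mix}$ must therefore tend to infinity. Comparing leading terms then forces $k\sim\sigma/\sqrt{2\rho}$, and for such $k$ we have $\sigma^4/k^2=2\sigma^2\rho+o(\rho)$.

Finally, $k\rho+\sigma^2/2k\ge\sigma\sqrt{2\rho}$, with equality at $k=\sigma/\sqrt{2\rho}$. This gives (9) and completes the proof of Theorem 3. ∎

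# 6 AN EXAMPLE WITH AN UNBOUNDED RATIO OF REGRETS

When $v$ may grow, the gap between the two classes can be much larger on particular families of markets.

**Proposition 1** *Let $n\ge2$, $T=2^n-1$ and $M\ge4^T$. There is a finite family of markets on which the update (4) with $k=2$ always has regret at most $3\log M$, while every mixture has regret at least $(n-\frac32)\log M$ on some member of the family.*

**Proof**: Label the periods by the nonzero vectors of $\mathbb F_2^n$. Hide $T$ stocks, labelled in the same way, at arbitrary distinct positions. The family consists of all such placements. A hidden stock returns 1 when its label has inner product 1 with the label of the period. All other returns equal $\epsilon=(T/M)^n$.

Equal weights on the hidden stocks put more than half the weight on return 1 in every period. Thus $M^{-1/2}\le2^{-T}\le S_T^{max}\le1$. For this portfolio and $k=2$, the expression in (3) is at least $\log y+\log(1+1/y)-\log4\ge-\log4$. By Theorem 1, $\hat S_T\ge4^{-T}M^{-2}\ge M^{-3}$.

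Now choose the placement uniformly at random, and expand

$$S_T(\underline b)=\sum_{i_1,\ldots,i_T}b_{i_1}\cdots b_{i_T}\prod_tx_{t,i_t}.$$

The last product is at most $\epsilon$ unless every factor is 1. In that case all the stocks $i_t$ are hidden, and no nonzero vector is orthogonal to all their labels. So at least $n$ of them are distinct. For a fixed sequence $i_1,\ldots,i_T$, this event has probability at most $(T/M)^n$.

Hence for every prior some placement has $S_T^{mix}\le2(T/M)^n$. Since $2T^n\le2^{n^2+1}\le4^T\le M$, this is at most $M^{1-n}$. The regret on that placement is at least $(n-\frac32)\log M$. ∎

On these markets a mixture pays $\log M$ for each of the $n$ stocks needed to cover all the periods. The update (4) pays only for a fractional cover, whose total weight is less than 2.
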